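\documentclass[aps,prapplied,reprint,longbibliography,floatfix]{revtex4-2}

\usepackage[T1]{fontenc}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathrsfs}
\usepackage[colorlinks=true,citecolor=magenta,linkcolor=magenta,urlcolor=magenta]{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\IPC}{C_{\mathrm{ip}}}
\newcommand{\IC}{C_{\mathrm{i}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Capacity Conservation in Noisy Reservoirs by Comparing Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A noisy reservoir divides its capacity between tasks determined by the input history and tasks orthogonal to all of these. Polloreno showed that the two shares satisfy $C_{\mathrm{ip}}+C_{\mathrm{i}}=\mathrm{rank}(\Sigma_{XX})\le d$, where $\Sigma_{XX}$ is the covariance of the $d$ readout channels. We prove this law by comparing coefficients. If a nonredundant channel is expanded in the task basis and the expansion is regressed on the readout, that channel must come back with weight one. The sum of these equations over the channels is the conservation law. The shortest earlier arguments replace the channels by orthonormal ones and then evaluate each task's capacity in the new coordinates. Our proof omits both steps, and uses no matrix inverse, eigenvalue, adjoint or trace identity. It covers singular covariances and arbitrary task bases, and it yields the finiteness and basis independence of both capacities as consequences.
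\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Optical, electronic and quantum devices can serve as learning machines even when their internal dynamics cannot be trained. In reservoir computing one drives such a device with a signal, records $d$ output channels, and fits a linear combination of the channels to a target. Since real devices fluctuate, part of what is recorded is not a function of the signal, and an account of the device's resources has to include that part.

The usual measure of these resources is the information-processing capacity $\IPC$ of Dambre \emph{et al.}~\cite{dambre}, which extends Jaeger's memory capacity~\cite{jaeger} by adding up the explained variance over an orthonormal basis of functions of the input. Noise lowers it~\cite{note,hu,rm,kotoku}. Polloreno~\cite{polloreno} defined the innovation capacity $\IC$ as the corresponding sum over the orthogonal complement of the input functions, and proved as his main theorem that
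\begin{equation}
\label{eq:intro}
\IPC+\IC=\rank\Sigma_{XX}\le d,
\end{equation}
with $\Sigma_{XX}$ the covariance of the channels. His proof rests on two lemmas. One represents summed capacities as traces of products of projectors. The other factors $\Sigma_{XX}$ through a Hilbert adjoint and quotes the fact that the trace of a projector is its rank.

A more direct route is known. One whitens the readout, that is, constructs an orthonormal basis $E_1,\dots,E_r$ for the span of the channels. One then shows that the capacity of a unit-variance task $Z$ is $\sum_k\E[E_kZ]^2$, exchanges two sums and applies Parseval's identity. This method goes back to Ref.~\cite{dambre}. Kubota, Takahashi and Nakajima~\cite{kubota} carry it out with a singular value decomposition, and the underlying geometric identity is one of Kadison's forms of the Pythagorean theorem~\cite{kadison}. The most economical versions that we know are those of Ramachandran and Massar~\cite[Props.~2.2, 2.3 and 4.1]{rm}, who also sum over a joint basis of input and noise, and of Zhang \emph{et al.}~\cite[App.~A.1]{zhang}. Alternatively, one can solve the normal equations with a pseudoinverse and evaluate $\Tr(\Sigma_{XX}^{+}\Sigma_{XX})$, as is done for the sum of leverages in regression~\cite{hoaglin}. Both routes compute the best fit to every task before summing.

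Here we show that the fits need not be computed. It is enough that fitting is linear and continuous, and that the best fit to a channel is the channel itself. We leave the regression weights as unknowns and obtain Eq.~\eqref{eq:intro} by comparing one coefficient for each channel. The whitening proof is already short, so the gain over it lies mainly in what is used: the orthonormal readout basis and the capacity formula that depends on it both drop out.

The ingredients are classical. Writing explained variance as a sum of products of weights and covariances is the decomposition of Hoffman and Pratt~\cite{hoffman,pratt}, and summing a table of such products in two orders is the textbook reason that a trace is independent of coordinates. Our contribution is only their use to prove Eq.~\eqref{eq:intro} directly in the measured channels. In Sec.~\ref{sec:example} we display the table for a small reservoir. In Sec.~\ref{sec:conservation} we give the definitions and the complete proof. In Sec.~\ref{sec:rules}, which the proof does not need, we apply the same step to each sector and to other linear learning rules.

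\section{A two-channel motivating example}
\label{sec:example}

Let the input $u$ and the noise $\eta$ be independent uniform signs. The centered functions of $(u,\eta)$ have an orthonormal basis made of the predictable task $u$, the noise task $\eta$ and the mixed task $u\eta$. Take one channel with additive noise and one with multiplicative noise,
\begin{equation}
X_1=u+\eta,\qquad X_2=u+u\eta.
\end{equation}
The least-squares fits to $u$, $\eta$ and $u\eta$ are, respectively,
\begin{equation}
\frac{X_1+X_2}{3},\qquad \frac{2X_1-X_2}{3},\qquad \frac{2X_2-X_1}{3},
\end{equation}
because each residual is $\pm(u-\eta-u\eta)/3$, which is orthogonal to both channels. For every task and channel, multiply the weight of the channel in the fit by its covariance with the task:
\begin{equation}
\begin{array}{c|cc|c}
 & X_1 & X_2 & \text{sum}\\ \hline
u & 1/3 & 1/3 & 2/3\\
\eta & 2/3 & 0 & 2/3\\
u\eta & 0 & 2/3 & 2/3\\ \hline
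\text{sum} & 1 & 1 & 2
\end{array}
\end{equation}
A row sum is the covariance of a task with its fit, which is the capacity for that task. Thus $\IPC=2/3$ and $\IC=4/3$. The first column adds the weights that $X_1$ receives in the fits to $u$ and to $\eta$. By linearity this is the weight of $X_1$ in the fit to $u+\eta=X_1$, so it had to be $1$. The same holds for the second column, and the total could have been found without computing any entry. This is the whole argument in the general case too.

\section{Conservation of Capacity}
\label{sec:conservation}

We work in the setting of Ref.~\cite{polloreno}. A state $s_t=F(s_{t-1},u_t,\eta_t)$ is driven by inputs $u_t$ and fluctuations $\eta_t$. Fix a time $t$, and let $X=(X_1,\dots,X_d)^\top$ be the centered, square-integrable readout at that time, so that subscripts on $X$ label channels. Put $\Sigma_{XX}:=\E[XX^\top]$. We assume nothing further about the dynamics or the joint law of input and noise.

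Tasks are elements of the Hilbert space $L^2_0(\Omega)$ of centered, square-integrable real random variables, with $\langle Y,Z\rangle:=\E[YZ]$. The input history $\mathscr F^{\rm in}_t:=\sigma(u_s:s\le t)$ determines the closed subspaces
\begin{equation}
\mathcal S:=L^2_0(\mathscr F^{\rm in}_t),\qquad \mathcal N:=\mathcal S^\perp
\end{equation}
of predictable and innovation tasks. Let $\Pi_X$ be the orthogonal projector onto $\mathcal H_X:=\mathrm{span}\{X_1,\dots,X_d\}$, so that $\Pi_XZ$ is the least-squares fit to $Z$. Appendix~\ref{app:facts} states our convention for infinite sums and the textbook facts that we use.

\begin{definition}[Task and sector capacities~\cite{polloreno}]
\label{def:cap}
The capacity for a task $Z$ is
\begin{equation}
\label{eq:cap}
C_X[Z]:=\|\Pi_XZ\|^2=\langle\Pi_XZ,Z\rangle,
\end{equation}
where the two expressions agree because $Z-\Pi_XZ\perp\Pi_XZ$. Given complete orthonormal bases $\{T_\ell\}$ of $\mathcal S$ and $\{U_m\}$ of $\mathcal N$, set
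\begin{equation}
\IPC:=\sum_\ell C_X[T_\ell],\qquad \IC:=\sum_m C_X[U_m].
\end{equation}
\end{definition}

The following is Theorem~IV.4 of Ref.~\cite{polloreno}.

\begin{theorem}[Conservation law]
\label{thm:main}
For every choice of the two bases,
\begin{equation}
\IPC+\IC=\Tr(\Pi_X)=\rank\Sigma_{XX}\le d.
\end{equation}
\end{theorem}

\begin{proof}
The channels obey the same linear relations as the columns of $\Sigma_{XX}$, since $\Sigma_{XX}v=\E[X(v^\top X)]$ and $v^\top\Sigma_{XX}v=\|v^\top X\|^2$. Hence $r:=\rank\Sigma_{XX}\le d$ of the channels, say $X_1,\dots,X_r$, form a basis of $\mathcal H_X$.

Together, the $T_\ell$ and $U_m$ form a complete orthonormal basis $\{B_j\}$ of $L^2_0(\Omega)$. Write $\Pi_XB_j=\sum_{k=1}^r w_{jk}X_k$. For $k\le r$, apply $\Pi_X$ to the expansion $X_k=\sum_j\langle X_k,B_j\rangle B_j$ and compare the coefficients of $X_k$. This can be done term by term, as $\Pi_X$ and the coordinates on $\mathcal H_X$ are continuous, and it gives
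\begin{equation}
\label{eq:one}
1=\sum_j w_{jk}\langle X_k,B_j\rangle .
\end{equation}
Adding these $r$ equations,
\begin{equation}
\label{eq:total}
r=\sum_j\langle\Pi_XB_j,B_j\rangle .
\end{equation}
The right side is $\Tr(\Pi_X)$ by the definition of the trace, and it is $\IPC+\IC$ by Eq.~\eqref{eq:cap}.
\end{proof}

The derivation of Eq.~\eqref{eq:total} applies to any complete orthonormal basis and includes the convergence of the sum, so it presupposes no theory of traces. Nor do we need a preliminary lemma to know that the two capacities are well defined.

\begin{corollary}[Basis independence]
Each of $\IPC$ and $\IC$ lies in $[0,\rank\Sigma_{XX}]$ and does not depend on the basis used in Definition~\ref{def:cap}.
\end{corollary}

\begin{proof}
Both are nonnegative and their sum is $r$. If we change $\{T_\ell\}$ and keep $\{U_m\}$, then $\IPC=r-\IC$ is unchanged. The same argument applies with the sectors exchanged.
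\end{proof}

The expansion of $X_k$ is the one substantial analytic input, and it expresses the hypothesis that the task basis is complete. Some form of it is unavoidable. For a single nonzero channel the theorem says that $\sum_j\langle X_1,B_j\rangle^2=\|X_1\|^2$, which is equivalent to that expansion.

\section{Channel Budgets and Linear Learning Rules}
\label{sec:rules}

In reaching Eq.~\eqref{eq:total} we never used the optimality of the fit. This section records what the same step gives for other ways of choosing the weights. Split each channel into its Doob-predictable part and its innovation,
\begin{equation}
\bar X_k:=\E[X_k\mid\mathscr F^{\rm in}_t],\qquad \Delta X_k:=X_k-\bar X_k .
\end{equation}
These are the orthogonal projections of $X_k$ onto $\mathcal S$ and $\mathcal N$.

\begin{proposition}[Sector sums for a linear rule]
\label{prop:rules}
Let $w:L^2_0(\Omega)\to\R^d$ be linear and continuous, and let $G[Z]:=\langle w(Z)^\top X,Z\rangle$ be the covariance of a task with the resulting fit. Then
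\begin{equation}
\label{eq:sectors}
\begin{aligned}
\sum_\ell G[T_\ell]&=\sum_{k=1}^d w_k(\bar X_k),\\
\sum_m G[U_m]&=\sum_{k=1}^d w_k(\Delta X_k),
\end{aligned}
\end{equation}
and the two sums add up to $\sum_{k=1}^d w_k(X_k)$.
\end{proposition}

\begin{proof}
Apply $w_k$ to $\bar X_k=\sum_\ell\langle X_k,T_\ell\rangle T_\ell$ and add over $k$. Since $\sum_k w_k(T_\ell)\langle X_k,T_\ell\rangle=G[T_\ell]$, this is the first identity. The second follows in the same way from $\Delta X_k=\sum_m\langle X_k,U_m\rangle U_m$. Finally, $w_k(\bar X_k)+w_k(\Delta X_k)=w_k(X_k)$ by linearity.
\end{proof}

For least squares on the independent channels $X_1,\dots,X_r$, with zero weight on the others, we have $G=C_X$. The conservation law then holds one channel at a time:
\begin{equation}
w_k(\bar X_k)+w_k(\Delta X_k)=1,\qquad k=1,\dots,r.
\end{equation}
To find $\IPC$, one regresses each noise-averaged channel on the single-shot readout and adds up the weights that the channels give to themselves. This is a coordinate form of the known trace formulas for noisy capacity~\cite{hu,note,polloreno}. An individual share can be negative. If $X_1=u+\eta$ and $X_2=u+2\eta$, with $u,\eta$ as in Sec.~\ref{sec:example}, then $\bar X_1=\bar X_2=u=2X_1-X_2$, and the shares of $\IPC=1$ are $2$ and $-1$.

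For ridge regression with penalty $\lambda>0$, the rule is $w(Z)=(\Sigma_{XX}+\lambda I)^{-1}\E[XZ]$. Proposition~\ref{prop:rules} shows that the two sectors now share the total $\Tr[(\Sigma_{XX}+\lambda I)^{-1}\Sigma_{XX}]$, the familiar effective number of degrees of freedom~\cite{htf}.

\section{Conclusion}

We proved the conservation law $\IPC+\IC=\rank\Sigma_{XX}\le d$ in the full generality of Ref.~\cite{polloreno}, without whitening the readout or solving for a regression weight. Each independent channel supplies one unit of capacity, because regressing it on the readout returns it with weight one. The theorem is the sum of these units, and linearity divides each of them between the predictable and innovation sectors.

\appendix
\section{Technical conventions}
\label{app:facts}

A sum over a basis means the limit of its partial sums along the finite subsets of the index set. No ordering or separability is therefore needed. Continuous linear maps pass through such sums, finitely many convergent sums may be added term by term, and a sum of nonnegative terms may be split into two subsums. An empty sum is zero, which covers $r=0$ and the case of a trivial sector.

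We use the following facts about a real Hilbert space $\mathcal H$; see Ref.~\cite[Chaps.~I and III]{conway}.
\begin{enumerate}
\item For a closed subspace $\mathcal M$ we have $\mathcal H=\mathcal M\oplus\mathcal M^\perp$. The orthogonal projector $\Pi_{\mathcal M}$ is linear and continuous, and it fixes $\mathcal M$ pointwise.
\item If $\{B_j\}$ is a complete orthonormal basis of $\mathcal M$, then $\Pi_{\mathcal M}Z=\sum_j\langle Z,B_j\rangle B_j$ for every $Z\in\mathcal H$. Theorem~\ref{thm:main} uses only the case $\mathcal M=\mathcal H$.
\item A finite-dimensional subspace is closed, and its coordinates with respect to any basis are continuous.
\end{enumerate}

\end{document}
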